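# Loss of conjugacy and the worst-case complexity of the limited-memory BFGS method on quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

With exact line searches, the limited-memory BFGS method (L-BFGS) reproduces the conjugate gradient method on strictly convex quadratic functions. We show that a few slightly inexact steps can reduce its speed to the order of steepest descent. The line search considered takes the unit stepsize if it satisfies the Wolfe conditions, and the exact minimizer otherwise. For every memory $m$ and all large $\kappa$, we construct a quadratic function of $m+2$ variables, with condition number at most $\kappa$, on which the usual scaled L-BFGS method, started with empty memory, needs $c\kappa$ iterations to halve the error in the function value. Here $c>0$ depends on $m$ and on the Wolfe parameters. The order $\kappa$ is sharp. For even $m$ we obtain the sharp order $\kappa\log(1/\varepsilon)$ for relative accuracies $e^{-\sqrt\kappa}\le\varepsilon\le1/2$. With the conjugacy correction of Vlček and Lukšan and unit stepsizes, the same problem is solved exactly within $m+3$ iterations.

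**Keywords:**
Unconstrained minimization, limited-memory methods, the BFGS update, conjugate directions, inexact line search, lower complexity bounds

## 1 Introduction

In this paper we study the number of iterations which the L-BFGS method (see [7], [8]) needs for the problem

$$\min f(x):\ x\in\mathcal R^N,\qquad f(x)=\tfrac12(x-x^*)^TG(x-x^*),$$

where $G$ is symmetric positive definite with condition number at most $\kappa$. Exact arithmetic is assumed.

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. The method takes steps $s_k=t_kd_k$ with $d_k=-H_kg_k$. The stepsize satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k,\tag{1.1}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. Given the memory $m\ge1$, matrix $H_k$ results from $\gamma_kI$ by the BFGS updates

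$$H\mapsto s_js_j^T/b_j+(I-s_jy_j^T/b_j)H(I-y_js_j^T/b_j),\qquad j=\max(0,k-m),\dots,k-1,\tag{1.2}$$

with the usual scaling $\gamma_0=1$, $\gamma_k=b_{k-1}/|y_{k-1}|^2$.

Let $t_k^*$ minimize $f(x_k+td_k)$. Step $k$ is called *exact* if $t_k=t_k^*$. Since one interpolation on a quadratic function yields $t_k^*$, a natural model of the line search is

$$t_k=1\ \text{ if this value satisfies (1.1)},\qquad t_k=t_k^*\ \text{ otherwise}.\tag{1.3}$$

If all steps are exact, the iterates are those of the conjugate gradient (CG) method, see [5], [8]. Then $x^*$ is found in at most $N$ steps, and $O(\sqrt\kappa\log(1/\varepsilon))$ steps give $f_k\le\varepsilon f_0$. Unit steps generally destroy conjugacy. To restore it, Vlček and Lukšan [12] replace the pairs in (1.2) by corrected pairs. For quadratic functions these are $\bar s_0=s_0$, $\bar y_0=y_0$ and

$$\bar s_k=s_k-\alpha_k\bar s_{k-1},\qquad \bar y_k=y_k-\alpha_k\bar y_{k-1},\qquad \alpha_k=s_k^T\bar y_{k-1}/\bar s_{k-1}^T\bar y_{k-1}.\tag{1.4}$$

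They prove that the stored vectors are conjugate for unit stepsizes, and they observe savings in experiments. This leaves open how much the uncorrected method can lose. One might expect it to retain the order $\sqrt\kappa$ when the steps are nearly exact, or when $m$ is nearly $N$.

We show that these two conditions together do not suffice. For each fixed $m$ and $N=m+2$, the L-BFGS method with rule (1.3) can need order $\kappa$ iterations to halve $f$ (Theorem 6.1). Only the first $\max(1,m-1)$ of these steps are inexact. Their relative errors can be kept below any prescribed tolerance, on which the constant in the bound then depends. The order is the worst possible (Theorem 2.1).

The closest earlier results concern slow convergence after a wrong start or on nonquadratic functions. Crowder and Wolfe [3] and Powell [10] showed that the CG method with an arbitrary first direction can converge only linearly. Kuruzov, Dorofeev and Gasnikov [6] obtained lower bounds of order $(\kappa/m)\log(1/\varepsilon)$ for exact subspace minimization with a window of length $m$, using nonquadratic functions. Here the function is quadratic and the start is the standard one, so the method must generate the harmful memory itself. The limitation of memory is essential: for the full BFGS method with unit steps and a suitably scaled initial matrix, the bound in [11] for quadratic functions depends on $\kappa$ only logarithmically.

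In Section 2 we write the update by means of projections and derive the upper bound. Section 3 treats the corrected method. In Section 4 we describe states in which the L-BFGS method stagnates, and in Section 5 we show that they can be reached from the standard start. The main theorem is in Section 6.

## 2 The BFGS update for quadratic functions

We use the variables

$$e_k=G^{1/2}(x_k-x^*),\quad r_k=e_{k+1}-e_k,\quad \hat r_k=r_k/|r_k|,\quad P_k=I-\hat r_k\hat r_k^T,$$

so that $f_k=|e_k|^2/2$. Update (1.2) multiplies $I-G^{1/2}HG^{1/2}$ by $P_j$ from both sides, see (3.1) in [12]. Hence $W_k=G^{1/2}H_kG^{1/2}$ satisfies

$$W_k=I-Q_kQ_k^T+Q_k(\gamma_kG)Q_k^T,\qquad Q_k=P_{k-1}\cdots P_{\max(0,k-m)},\tag{2.1}$$

where $Q_0=I$ and $\gamma_k=1/\hat r_{k-1}^TG\hat r_{k-1}$ for $k\ge1$. The iteration becomes

$$p_k=W_ke_k,\qquad r_k=-t_kp_k,\qquad t_k^*=e_k^Tp_k/|p_k|^2.\tag{2.2}$$

Conditions (1.1) are equivalent to $1-\varepsilon_2\le t_k/t_k^*\le2-2\varepsilon_1$. Thus rule (1.3) accepts the unit step if and only if

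$$t_k^*\in J=\left[\frac1{2-2\varepsilon_1},\ \frac1{1-\varepsilon_2}\right].$$

We set $T=2/(1-\varepsilon_2)$. Then $J\subset(1/2,T)$, and $1$ is an interior point of $J$.

Consecutive exact steps are conjugate whatever happened before them.

**Lemma 2.1.** *Let steps $k-i,\dots,k-1$ be exact, $0\le i\le\min(k,m)$. Then $r_{k-i},\dots,r_{k-1},e_k$ are mutually orthogonal and*

$$p_k=\Pi W'e_k.\tag{2.3}$$

*Here $\Pi$ projects onto the orthogonal complement of $r_{k-i},\dots,r_{k-1}$, and $W'$ is given by (2.1) with $P_{k-1},\dots,P_{k-i}$ omitted from $Q_k$. If no factor remains, then $W'=\gamma_kG$. Otherwise $W'r_{k-i-1}=r_{k-i-1}$.*

**Proof.** We use induction on $i$, the case $i=0$ being trivial. Given the orthogonality, we have $W_k=I-\Pi(I-W')\Pi$ and $\Pi e_k=e_k$, which yield (2.3). Therefore $r_k$ and $e_{k+1}$ are orthogonal to $r_{k-i},\dots,r_{k-1}$. If step $k$ is exact, then also $r_k^Te_{k+1}=0$, which completes the induction. The properties of $W'$ follow from (2.1). □

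The proof remains valid with any symmetric matrix in place of $\gamma_kG$.

**Theorem 2.1.** *For every $m$ and all stepsizes satisfying (1.1), the L-BFGS method gives*

$$f_{k+1}\le\big(1-2\varepsilon_1(1-\varepsilon_2)/\kappa\big)f_k.$$

**Proof.** For $k\ge1$, the number $1$ lies between the extreme eigenvalues of $\gamma_kG$. Since $0\preceq Q_kQ_k^T\preceq I$, the spectrum of $W_k$ lies between these eigenvalues by (2.1). Also $W_0=G$. Thus every $W_k$ has condition number at most $\kappa$, and

$$f_k-f_{k+1}\ge\varepsilon_1(1-\varepsilon_2)\frac{(e_k^TW_ke_k)^2}{|W_ke_k|^2}\ge\varepsilon_1(1-\varepsilon_2)\frac{|e_k|^2}{\kappa}.\qquad\square$$

## 3 Results for the corrected method

For comparison with the lower bound, we supplement Theorem 3.2 in [12] by identifying the corrected directions. Other ways to recover the CG iterates without exact line searches can be found in [1], [4].

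**Theorem 3.1.** *Let the pairs (1.4) be used in (1.2), with any $m\ge1$, any numbers $\gamma_k>0$ and unit stepsizes. Until termination,*

$$x_k-(g_k^T\bar s_{k-1}/\bar s_{k-1}^T\bar y_{k-1})\,\bar s_{k-1},\qquad k\ge1,$$

*is the $k$-th CG iterate. Moreover, $x_k=x^*$ for some $k\le N+1$.*

**Proof.** Let $z_k$ be the CG errors in the variables of Section 2, and let $v_k=z_{k+1}-z_k$, $v_{-1}=0$. The vectors $v_0,\dots,v_{k-1},z_k$ are mutually orthogonal. If $z_k\ne0$, then $-Gz_k$ is a combination of $v_k$ and $v_{k-1}$ with a positive coefficient of $v_k$, see [9], Chapter 5.

We claim that $e_{k+1}=z_k+\zeta_kv_k$ and $G^{1/2}\bar s_k=\zeta_kv_k$ with $\zeta_k>0$, as long as $z_k\ne0$. This is clear for $k=0$. Suppose that it holds for all indices below $k$. Since $\bar y_j=G\bar s_j$, formula (2.1) holds with projections along the stored vectors $v_j$. The newest projection maps $e_k$ to $z_k$, which is the first assertion, and the others fix $z_k$. Hence

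$$e_{k+1}=Q_k(I-\gamma_kG)Q_k^Te_k=z_k-\gamma_kQ_kGz_k.$$

If $z_k\ne0$, this equals $z_k+\zeta_kv_k$ with $\zeta_k>0$. Then $r_k=(1-\zeta_{k-1})v_{k-1}+\zeta_kv_k$, and correction (1.4) removes the first term. If $z_k=0$, which happens for some $k\le N$, then $e_{k+1}=0$. □

Since $\gamma_k$ is arbitrary, a trial step violating (1.1) can be repeated with the value of $\gamma_k$ that gives $\zeta_k=1$. The repeated step is exact, so it satisfies (1.1), and the theorem still applies.

## 4 Stagnation of the L-BFGS method

We return to the uncorrected method. From now on, $N=m+2$ and

$$G=C+aa^T/h,\qquad |a|=1,\qquad Ca=0,\tag{4.1}$$

where $C$ is symmetric and positive definite on $a^\perp$, and $h>0$ is small. We denote

$$\mu_k=(a^T\hat r_k)^2,\qquad \omega_k=\frac{a^Te_k}{\sqrt{h\,e_k^TCe_k}}.$$

When the $m$ stored steps are exact, $\Pi_k$ denotes the projection onto their orthogonal complement, and

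$$\nu_k=|\Pi_ka|^2=1-\mu_{k-m}-\dots-\mu_{k-1}.$$

Stagnation occurs if every stored step contains a part of $a$, and a further part lies outside the memory. The next step then recovers the missing part, while another part is lost with the oldest pair. The gradient meanwhile oscillates as in the steepest descent method [2].

We call a positive vector $M=(M_0,\dots,M_m)$ *separated* if none of the ratios $M_0/M_1,\dots,M_{m-1}/M_m,M_m/M_0$ belongs to $J$.

**Lemma 4.1.** *For every separated $M$ there are $\delta>0$ and $\Omega>2$ with the following property. Let $\Omega'\ge\Omega$, and let the eigenvalues of $C$ on $a^\perp$ lie in a fixed interval $[\underline c,\overline c]\subset(0,\infty)$. Suppose that steps $l-m,\dots,l-1$ are exact, that*

$$\|(\mu_{l-m},\dots,\mu_{l-1},\nu_l)-M\|_\infty\le\delta,\qquad \Omega\le|\omega_l|\le\Omega',\tag{4.2}$$

*and that rule (1.3) is used for $k\ge l$. Then, for sufficiently small $h$, all steps $l\le k\le l+c/h$ are exact and satisfy $f_{k+1}\ge(1-Kh)f_k$. For even $m$, this holds for $l\le k\le l+c/h^{3/2}$. The constants $c,K>0$ and the bound on $h$ depend only on $M,J,\Omega',\underline c,\overline c$.*

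**Proof.** Call an index $k\ge l$ regular if the following conditions hold:

- The preceding $m$ steps are exact.
- The vector $(\mu_{k-m},\dots,\mu_{k-1},\nu_k)$ is within $2\delta$ of $M$ shifted cyclically $k-l$ places to the left.
- The number $\max(|\omega_k|,1/|\omega_k|)$ lies in $[\Omega/2,2\Omega']$.

All estimates below are uniform over regular indices.

(i) Let $k$ be regular and put $n_k=e_k^TCe_k/|e_k|^2$. By homogeneity we can assume $|e_k|=1$. Then $a^Te_k=O(\sqrt h)$, so $n_k$ lies between positive constants. By Lemma 2.1, $p_k=\gamma_kv$, where

$$v=\Pi_kGe_k=\omega_k\sqrt{n_k/h}\;\Pi_ka+\Pi_kCe_k.$$

We have

$$e_k^Tv=n_k(1+\omega_k^2),\qquad |v|^2=\frac{\omega_k^2n_k\nu_k}h\big(1+O(\sqrt h)\big),\qquad \gamma_k=\frac h{\mu_{k-1}+O(h)}.$$

Consequently

$$t_k^*=(1+\omega_k^{-2})\frac{\mu_{k-1}}{\nu_k}\big(1+O(\sqrt h)\big).$$

Choose $\delta$ small and $\Omega$ large. If $|\omega_k|\ge\Omega/2$, then $t_k^*$ is close to one of the cyclic ratios of $M$. If $|\omega_k|\le2/\Omega$, then $t_k^*>T$. In both cases $t_k^*\notin J$, so the step is exact and

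$$|r_k|^2=\frac{(e_k^Tv)^2}{|v|^2}=\frac{hn_k}{\nu_k}\Big(\omega_k+\frac1{\omega_k}\Big)^2\big(1+O(\sqrt h)\big).\tag{4.3}$$

This gives $f_{k+1}\ge(1-Kh)f_k$.

(ii) The angle between the lines spanned by $v$ and $\Pi_ka$ is $O(\sqrt h)$. Thus

$$\mu_k=\nu_k-\lambda_k,\qquad \nu_{k+1}=\mu_{k-m}+\lambda_k,\qquad \lambda_k=\nu_k\sin^2\angle(v,\Pi_ka)=O(h).\tag{4.4}$$

Next, $e_{k+1}^TGe_k=e_{k+1}^Tv=0$. By (4.1), this implies

$$\omega_k^2\omega_{k+1}^2=1-S_k,\qquad S_k=\frac{e_k^TCe_k\,r_k^TCr_k-(e_k^TCr_k)^2}{e_k^TCe_k\;e_{k+1}^TCe_{k+1}}=O(h).\tag{4.5}$$

Hence one step shifts the vector $(\mu_{k-m},\dots,\mu_{k-1},\nu_k)$ cyclically with an error $O(h)$, and changes $\big|\log|\omega_k|\big|$ by $O(h)$. By (4.2), the indices remain regular for $c/h$ steps.

(iii) Let $m$ be even. We show that the changes over $2m+2$ consecutive regular steps cancel up to $O(h^{3/2})$.

The range of $\Pi_k$ is a plane containing $e_k$. The components of $\Pi_ka$ and $\Pi_kCe_k$ along $e_k$ are $O(\sqrt h)$ and $n_k$. In this plane, therefore,

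$$|\det(\Pi_ka,v)|=|\det(\Pi_ka,\Pi_kCe_k)|=n_k\sqrt{\nu_k}+O(\sqrt h).$$

It follows that $\lambda_k=hn_k/\omega_k^2+O(h^{3/2})$. Since $n_{k+1}-n_k=O(\sqrt h)$, relation (4.5) gives $\lambda_{k+2}-\lambda_k=O(h^{3/2})$. By (4.4) and the parity of $m$,

$$\mu_{k+2m+2}-\mu_k=\lambda_{k+m}-\lambda_{k+m+1}+\lambda_{k+2m+1}-\lambda_{k+2m+2}=O(h^{3/2}).$$

Both $r_k$ and $r_{k+m+1}$ lie in the range of $\Pi_{k+m+1}$. In this plane, $r_k$ is orthogonal to $e_{k+m+1}$, and $r_{k+m+1}$ is orthogonal to it up to an angle $O(\sqrt h)$. By (4.3)–(4.5), their lengths agree up to a factor $1+O(\sqrt h)$. Thus $r_{k+m+1}=\pm r_k+O(h)$, and $S_{k+m+1}=S_k+O(h^{3/2})$. In the sum

$$\log\omega_{k+2m+2}^2-\log\omega_k^2=\sum_{i=0}^{2m+1}(-1)^{i+1}\log(1-S_{k+i}),$$

the terms $i$ and $i+m+1$ have opposite signs, so the sum is $O(h^{3/2})$.

Within each block of $2m+2$ steps, the changes are $O(h)$ by (ii). The indices therefore remain regular for $c/h^{3/2}$ steps. □

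## 5 Construction of the first iterations

We now reach (4.2) from the standard start. We begin with a run of the CG method in which $a$ becomes visible only at step $m-1$. We then perturb the first $n=\max(1,m-1)$ steps so that $a$ is spread over the whole memory.

Let $q_0,\dots,q_m$ be an orthonormal basis of $a^\perp$, and let $\sigma_j,c_j>0$ for $0\le j\le m$. Put $z_k=\sum_{j\ge k}\sigma_jq_j$ and define $C$ by $z_j^TCz_k=c_k\delta_{jk}$. Then

$$Cz_k=c_k(q_k/\sigma_k-q_{k-1}/\sigma_{k-1}),\tag{5.1}$$

where the last term is absent for $k=0$. For the moment, we prescribe the starting point and stepsizes by

$$e_0=z_0+\xi h^ma,\qquad t_k=(1+\theta_k)t_k^*\ \ (k<n),\qquad t_k=t_k^*\ \ (k\ge n),\tag{5.2}$$

where $\xi>0$ and $\theta=(\theta_0,\dots,\theta_{n-1})$ is small. We write $\beta_k=|r_k|^2/|r_{k-1}|^2$.

**Lemma 5.1.** *The vectors $e_0,\dots,e_{m+1}$ and numbers $t_0^*,\dots,t_m^*$ extend to smooth functions of all parameters near $\theta=0$, $h=0$. For $h=0$, the vectors $r_0,\dots,r_m$ are linearly independent, their span contains $a$, and $r_0,\dots,r_{m-2}$ are orthogonal to $a$.*

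*For $\theta=0$, $h=0$, there is a positive multiple $\tau$ of $\xi^2$ such that*

$$\begin{gathered}
|r_k|^2=\sigma_k^2\ \ (k\le m-2),\qquad |r_{m-1}|^2=\frac{\sigma_{m-1}^2}{1+\tau},\qquad e_{m+1}=\sigma_mq_m,\\
t_0=\frac{|r_0|^2}{c_0},\qquad t_k=\beta_k\Big(1+\frac{c_{k-1}}{c_k}\Big)\ \ (1\le k\le m-1),\\
t_m=\beta_m=\tau,\qquad \mu_{m-1}=\frac\tau{1+\tau},\qquad \mu_m=\frac1{1+\tau}.
\end{gathered}\tag{5.3}$$

**Proof.** We show inductively that $a^Te_k=h^{m-k}X_k$ for $k\le m$, with $X_k$ smooth and $X_0=\xi$. Let $k\le m-1$. The components along $a$ of all earlier steps, and of $Q_k^Te_k$, are smooth multiples of $h^{m-k}$. Hence $\gamma_k$, $GQ_k^Te_k$ and $p_k$ are smooth, and $a^Tp_k$ is a smooth multiple of $h^{m-k-1}$.

At $\theta=0$, $h=0$, formula (5.1) gives successively

$$e_k=z_k,\qquad X_{k+1}=-t_k\gamma_kX_k,\qquad \gamma_k=\frac{\sigma_{k-1}^2}{c_{k-1}+c_k}\ \ (k\ge1),$$

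$$p_k=\frac{\gamma_kc_k}{\sigma_k}q_k\ \ (k\le m-2),\qquad p_{m-1}=\gamma_{m-1}\Big(\frac{c_{m-1}}{\sigma_{m-1}}q_{m-1}+X_{m-1}a\Big).$$

These directions are nonzero, so $t_k^*$ is smooth and the induction continues. With $\tau=(X_{m-1}\sigma_{m-1}/c_{m-1})^2$, we obtain the formulas in (5.3) for steps up to $m-1$.

Whenever $\mu_{k-1}>0$, the matrix

$$\gamma_kG=\frac{aa^T+hC}{\mu_{k-1}+h\,\hat r_{k-1}^TC\hat r_{k-1}}\tag{5.4}$$

is smooth at $h=0$. This applies to $k=m$. At $\theta=0$, $h=0$, we get $p_m=(a^Te_m/\mu_{m-1})P_{m-1}a$. Therefore

$$t_m=\frac{\mu_{m-1}}{1-\mu_{m-1}}=\tau,\qquad |r_m|^2=\frac{(a^Tr_{m-1})^2}{1-\mu_{m-1}}=\tau|r_{m-1}|^2.$$

The orthogonal steps $r_{m-1},r_m$ span the plane of $q_{m-1}$ and $a$. This completes (5.3) and gives linear independence for nearby parameters.

Finally, for $h=0$, relations (2.1) and (5.4) put $r_m$ in the span of $r_0,\dots,r_{m-1},a$. By independence, this is also the span of $r_0,\dots,r_m$. □

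The effect of an inexact step is described by a scalar recurrence. Using the values $t_k,\beta_k$ in (5.3), define for $j<n$

$$\varphi_j^j=\varphi_{j+1}^j=1,\qquad \varphi_{k+1}^j=(1-t_k)\varphi_k^j+\beta_k(\varphi_k^j-\varphi_{k-1}^j),\quad j<k\le m.\tag{5.5}$$

**Lemma 5.2.** *For $h=0$, $j<n$ and $j<k\le m+1$,*

$$\hat r_j^Te_k=\sigma_j\varphi_k^j\theta_j+O(|\theta|^2).\tag{5.6}$$

**Proof.** We compute the derivatives at $\theta=0$ for $h>0$ and then let $h\to0$, as Lemma 5.1 permits. Let only one parameter $\theta_i$ be nonzero.

If $i<j$, then $r_j^Te_k=0$ by Lemma 2.1. If $i>j$, then $r_j$ is orthogonal to the earlier steps and to $e_{j+1}$. As long as it is orthogonal to all other stored steps, (2.1) gives $W_kr_j=r_j$, hence $r_j^Tp_k=r_j^Te_k$. Induction again yields $r_j^Te_k=0$.

Let $i=j$. For $j<k\le m$, relation (2.3) and $W'r_j=r_j$ give

$$\hat r_j^Tr_k=-t_k\hat r_j^Te_k+\sum_{j<s<k}\frac{t_k\,r_s^TW'e_k}{|r_s|^2}\,\hat r_j^Tr_s.\tag{5.7}$$

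At $\theta=0$, the products with $\hat r_j$ vanish and $r_s^TW'e_k=\gamma_kr_s^TGe_k$. Moreover, $Ge_s$ lies in the span of $r_0,\dots,r_s$, so $e_s^TGe_k=0$ for $s<k$. Thus the coefficients in the sum vanish for $s<k-1$. For $s=k-1$, the coefficient is $t_k\gamma_ke_k^TGe_k/|r_{k-1}|^2=\beta_k$.

Differentiating (5.7) now gives (5.5). The initial value follows from $\hat r_j^Te_{j+1}=\theta_jt_j^*|p_j|$. □

**Choice of the reference run for $m\ge2$.** By (5.3), suitable $\sigma_k,c_k,\xi$ realize $t_0=1$, any $\tau>0$, and any values $0<\beta_k<t_k$ for $1\le k\le m-1$. We take $\tau=1/2$. For $1\le k\le m-2$ we take

$$t_k=1,\qquad \beta_k=\begin{cases}1/6,&k\ge5\text{ odd},\\1/2,&\text{otherwise}.\end{cases}$$

Write $\varphi=\varphi^0$ if $m\ne3$, and $\varphi=\varphi^1$ if $m=3$. For $m\ge4$, recurrence (5.5) gives

$$\varphi_1=1,\quad\varphi_2=0,\quad\varphi_3=-\tfrac12,\qquad \varphi_{k-1}/\varphi_k=2(-1)^k\quad(4\le k\le m-1).\tag{5.8}$$

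Thus $\varphi_{m-1}\ne0$ for every $m\ge2$. The ratio $\varrho=\varphi_{m-2}/\varphi_{m-1}$ equals $1$ for $m=2,3$, and belongs to $\{0,2,-2\}$ otherwise. We set

$$\beta_{m-1}=\begin{cases}1/6,&\varrho\ge1,\\T,&\varrho\le0,\end{cases}\qquad t_{m-1}=\tfrac12+\beta_{m-1}(1-\varrho).$$

Then $t_{m-1}>\beta_{m-1}$ and $\varphi_m=\varphi_{m-1}/2$. Neither $t_{m-1}$ nor $t_m=1/2$ belongs to $J$.

If only $\xi$ varies, then $t_{m-1}$ and $\beta_{m-1}$ are multiplied by $3/(2+2\tau)$. Consequently

$$\varphi_{m+1}=\varphi_m-\tau\varphi_{m-1}=\varphi_{m-1}\frac{1/4-\tau^2}{1+\tau},\tag{5.9}$$

which has a simple zero at the reference value of $\xi$. Finally, we take $c_m=1$ and choose $\sigma_m$ so large that $\sigma_m^2>\frac34|z_0|^2$.

It remains to make (5.2) agree with rule (1.3). By (5.3), the equations $t_0=\dots=t_{m-2}=1$ have a nonsingular triangular Jacobian with respect to $c_0,\dots,c_{m-2}$. They determine these parameters as smooth functions of $(\theta,\xi,h)$, and we use these functions from now on. They are constant on the set $\theta=0$, $h=0$, so (5.6) and (5.9) remain valid. Near the reference point, rule (1.3) accepts the unit step for $k\le m-2$ and rejects it for $k=m-1,m$.

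The next steps are governed by the *limit iteration*. By this we mean (2.1)–(2.2) with exact steps and with $aa^T/\mu_{k-1}$ in place of $\gamma_kG$, as suggested by (5.4). We denote its error vectors by $u_k$.

**Lemma 5.3.** *Let $m\ge2$. Start the limit iteration at $k=m+1$ with orthonormal stored directions $\hat r_1,\dots,\hat r_m$, of which the first $m-2$ are orthogonal to $a$. Let $a_k$ be the component of $a$ orthogonal to $\hat r_{m-1},\dots,\hat r_{k-1}$, and suppose that $0<T|a_{m+1}|^2<\mu_m$. Then there is a starting vector*

$$u_{m+1}=a_{m+1}+\sum_{i=1}^{m-2}\rho_i\hat r_i$$

*such that $p_k\ne0$ and $t_k^*>T$ for $m+1\le k\le2m-2$, and*

$$0<T|a_k|^2<\mu_{k-1},\qquad a^Tu_k\ne0,\qquad m+1\le k\le2m-1.\tag{5.10}$$

**Proof.** For $k=m+1$, (5.10) holds because $a^Tu_{m+1}=|a_{m+1}|^2$. Let $k=m+j$ with $1\le j\le m-2$. Let $E_j$ project onto the span of $\hat r_j,\dots,\hat r_{m-2}$, and put $\rho^{(j)}=\sum_{i\ge j}\rho_i\hat r_i$. By Lemma 2.1, $p_k$ is the component of

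$$v_j=E_ju_k+(a^Tu_k/\mu_{k-1})\,a$$

orthogonal to $\hat r_{m-1},\dots,\hat r_{k-1}$. Hence $\hat r_{m-1},\dots,\hat r_k$ span the same space as $\hat r_{m-1},\hat r_m,v_1,\dots,v_j$. By induction, there are scalars $\pi_j$, with $\pi_1=1$, such that

$$E_ju_k=\pi_j\rho^{(j)},\qquad E_ju_{k+1}=\pi_{j+1}\rho^{(j)}.$$

We choose the $\rho_j$ successively. Suppose that $\rho_1,\dots,\rho_{j-1}$ are nonzero and the remaining ones are zero. Suppose also that the assertions hold for the earlier steps, that (5.10) holds at $k$, and that $\pi_1,\dots,\pi_j\ne0$. Then $p_k=(a^Tu_k/\mu_{k-1})a_k$, so

$$t_k^*=\mu_{k-1}/|a_k|^2>T,\qquad \mu_k=|a_k|^2,\qquad a_{k+1}=0.$$

Now take $\rho_j\ne0$ sufficiently small. By continuity, the strict inequalities already obtained persist, and $T|a_{k+1}|^2<\mu_k$. It remains to show that $a_{k+1}$, $a^Tu_{k+1}$ and $\pi_{j+1}$ are nonzero.

Suppose that $a$ is a combination of $\hat r_{m-1},\hat r_m,v_1,\dots,v_j$. Taking products with $\hat r_1,\dots,\hat r_j$ in turn shows that the coefficients of $v_1,\dots,v_j$ vanish, because $\pi_i\rho_i\ne0$. This contradicts $a_{m+1}\ne0$. Thus $a_{k+1}\ne0$.

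The vector $a_{k+1}$ is orthogonal to $u_{k+1}-u_{m+1}$ and to $v_1=\rho^{(1)}+(|a_{m+1}|^2/\mu_m)a$. Therefore

$$a^Tu_{k+1}=a_{k+1}^Tu_{m+1}=|a_{k+1}|^2\big(1-|a_{m+1}|^2/\mu_m\big)\ne0.$$

Finally,

$$0=v_j^Tu_{k+1}=\pi_j\pi_{j+1}|\rho^{(j)}|^2+(a^Tu_k)(a^Tu_{k+1})/\mu_{k-1}$$

gives $\pi_{j+1}\ne0$. □

**Theorem 5.1.** *Let $m\ge1$, $l=n+m$ and $\delta_0>0$. There is a family of problems (4.1) and starting points, depending on $\eta,h>0$, with the following properties for the L-BFGS method with rule (1.3).*

*(a) If $\eta$ and $h/\eta^2$ are small, then $t_k=1$ and $|t_k/t_k^*-1|\le\delta_0$ for $k<n$, steps $n,\dots,l-1$ are exact, and $f_l\ge\frac34f_0$.*

*(b) As $\eta\to0$ and $h/\eta^2\to0$, the matrix $C$ tends to a matrix positive definite on $a^\perp$, and $(\mu_{l-m},\dots,\mu_{l-1},\nu_l)$ tends to a separated vector. Both $e_l$ and $a^Te_l/\eta$ have finite nonzero limits.*

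**Proof.** All parameters will be arbitrarily close to their reference values, and $e_l$ will be arbitrarily close to $\sigma_mq_m$. This gives the bounds on $|t_k/t_k^*-1|$ and $f_l$.

(i) Let $m=2$ or $m\ge4$. Put $F_j=\hat r_j^Te_{m+1}$ for $0\le j\le m-2$. By Lemma 2.1,

$$F_j=0\quad\text{whenever}\quad j\ge1,\ \ \theta_j=\dots=\theta_{m-2}=0.\tag{5.11}$$

First let $h=0$ and $\theta_1=\dots=\theta_{m-2}=0$. By (5.6), $F_0/\theta_0$ is smooth and equals $\sigma_0\varphi_{m+1}^0$ at $\theta_0=0$. By (5.9), it has a simple zero in $\xi$ for every small $\theta_0$. Fix a sufficiently small $\theta_0\ne0$ and this value of $\xi$, and call the resulting parameters the base point. All $F_j$ vanish there.

We claim that $\varphi_{m+1}^j\ne0$ in the reference run for $1\le j\le m-2$. Since all $\beta_k$ are nonzero, the solutions of (5.5) vanishing at $m+1$ are proportional. Hence $\varphi_{m+1}^j=0$ would imply $\varphi_j^0=\varphi_{j+1}^0$, contrary to (5.8).

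By (5.11), the Jacobian of $(F_0,\dots,F_{m-2})$ with respect to $(\xi,\theta_1,\dots,\theta_{m-2})$ is triangular at the base point. Its first diagonal entry is nonzero because the zero in $\xi$ is simple. The others are close to $\sigma_j\varphi_{m+1}^j$. Thus the Jacobian is nonsingular.

At the base point, $\hat r_1,\dots,\hat r_m$ are orthonormal. By (2.3), their span contains

$$(\hat r_0^Te_m)\hat r_0+(a^Te_m/\mu_{m-1})a.$$

Here $\hat r_0^Te_m\ne0$, by (5.6) and $\varphi_m^0\ne0$. Since $r_0$ is outside this span, so is $a$. Hence $a_{m+1}\ne0$ in the notation of Lemma 5.3. Also

$$(\mu_{m-1},\mu_m,|a_{m+1}|^2)\to(1/3,2/3,0)\qquad\text{as }\theta_0\to0.$$

Lemma 5.3 therefore applies and provides a vector $u_{m+1}$.

The resulting vector $M=(\mu_{m-1},\dots,\mu_{2m-2},|a_{2m-1}|^2)$ is separated. Its first ratio is close to $1/2$. The following ratios exceed $T$, by (5.10) and $\mu_k\le|a_k|^2$. The closing ratio is at most $|a_{m+1}|^2/\mu_{m-1}<1/2$.

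(ii) Continuing with this case, denote the directions at the base point and in the limit iteration by $\hat r_j^\circ$. For small $\eta,h$, the implicit function theorem gives parameters near the base point such that

$$F_j=\eta\,u_{m+1}^T\hat r_j^\circ,\qquad 0\le j\le m-2.$$

The corresponding equalities for $j=m-1,m$ hold as well, both sides being zero. By Lemma 5.1, $a$ differs by $O(h)$ from a combination of $\hat r_0,\dots,\hat r_m$ with convergent coefficients. Thus, in the limit specified in (b), we have for $k=m+1$

$$\hat r_j\to\hat r_j^\circ,\quad \hat r_j^Te_k/\eta\to u_k^T\hat r_j^\circ\quad(k-m\le j<k),\qquad a^Te_k/\eta\to a^Tu_k.\tag{5.12}$$

Suppose that (5.12) holds at some $k\le2m-2$. Let $B$ have the columns $\hat r_{k-m},\dots,\hat r_{k-1},a$. Expanding the projections in (2.1) and using (5.4), we get $W_k=BDB^T+O(h)$, where $D$ is a continuous function of $B^TB$. Since $e_k$ is bounded,

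$$p_k/\eta=BD(B^Te_k/\eta)+O(h/\eta),$$

$$e_k^Tp_k/\eta^2=(B^Te_k/\eta)^TD(B^Te_k/\eta)+O(h/\eta^2).$$

These quantities converge to their counterparts in the limit iteration. Hence $t_k^*$ tends to a number greater than $T$, and rule (1.3) takes the exact step. This step has length $O(\eta)$, and (5.12) follows for $k+1$. At $k=l=2m-1$ we obtain the assertions.

(iii) Let $m=3$. In the reference run,

$$\varphi_3^0=\varphi_4^0=-1/6,\qquad \varphi_3^1=1/2,$$

and $\varphi_4^1$ has a simple zero in $\xi$. Let $h=0$ and $\theta=\vartheta(1,\chi)$, with $\chi>0$ fixed and $\vartheta$ small. Let $\Pi$ project onto the orthogonal complement of $r_2,r_3$. Formula (2.3) at $k=3$ gives

$$\Pi\Big[(I-P_1P_0P_1)e_3+\frac{a^Te_3}{\mu_2}\,a\Big]=0.\tag{5.13}$$

Thus $\Pi a$ lies in the plane $Z$ spanned by $\Pi r_0,\Pi r_1$. At the next step,

$$p_4=Ae_4,\qquad A=\Pi(\hat r_1\hat r_1^T+aa^T/\mu_3)\Pi.$$

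The range of $A$ lies in $Z$. For $\vartheta=0$, its restriction to $Z$ has the simple eigenvalues $0,1$, with eigenvectors $\hat r_0,\hat r_1$. Let $\ell_0,\ell_1$ and the unit vectors $w_0,w_1$ be their smooth continuations. By (5.6) and (5.13),

$$w_j^Te_4=\sigma_j\varphi_4^j\theta_j+O(\vartheta^2),\qquad w_j^Ta=-\frac{\mu_2}{a^Te_3}\sigma_j\varphi_3^j\theta_j+O(\vartheta^2),\qquad j=0,1.\tag{5.14}$$

For small $\vartheta\ne0$, the vectors $\Pi a$ and $\Pi\hat r_1$ are therefore independent, and $0<\ell_0=O(\vartheta^2)$. Also, $w_1^Te_4$ has a simple zero in $\xi$, at which $w_0^Te_4\ne0$. At this zero,

$$t_4^*=1/\ell_0>T,\qquad \mu_4=(w_0^Ta)^2,\qquad \nu_5=(w_1^Ta)^2.$$

By (5.14), the vector $(\mu_2,\mu_3,\mu_4,\nu_5)$ is separated if we first choose $\chi$ small and then $\vartheta$ small. Fix these values.

Near the zero, $t_4^*=1/\ell_0+O((w_1^Te_4)^2)$, so

$$a^Te_5=(1-\ell_1/\ell_0)(w_1^Ta)(w_1^Te_4)+O((w_1^Te_4)^2).$$

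Hence $a^Te_5$ also has a simple zero in $\xi$. Step $4$ is smooth in $h$ by (5.4). Solving $a^Te_5=\eta$ for $\xi$ gives the required family.

(iv) Let $m=1$. Choose the reference run with $t_0=1$, $\tau=1/(2T)$, $c_1=1$ and $\sigma_1^2>\frac34|z_0|^2$. At $h=0$,

$$t_0^*=\frac{\sigma_0^2}{c_0+\xi^2\sigma_0^2/c_0}.$$

Its derivative with respect to $c_0$ is nonzero because $\tau\ne1$. The equation $t_0=1$ therefore determines $c_0$ as a smooth function of $(\theta_0,h)$. The next unit step is rejected, since $t_1^*$ is close to $\tau<1/2$. The reference vector $(\mu_1,\nu_2)=(1,\tau)/(1+\tau)$ is separated.

For $h=0$, $a$ is a combination of $\hat r_0,\hat r_1$ with a nonzero first coefficient, and $\hat r_1^Te_2=0$. By (5.6) and $\varphi_2^0=1-\tau$, the function $a^Te_2$ has a simple zero at $\theta_0=0$. Solving $a^Te_2=\eta$ for $\theta_0$ completes the proof. □

## 6 Complexity of the L-BFGS method

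**Theorem 6.1.** *Let $m\ge1$ and $\delta_0>0$. There are positive constants $c,K,\kappa_0$, depending only on $m,\varepsilon_1,\varepsilon_2,\delta_0$, with the following property. For $\kappa\ge\kappa_0$, put $\bar k=c\kappa$ if $m$ is odd and $\bar k=c\kappa^{3/2}$ if $m$ is even. Then there are a symmetric positive definite matrix $G$ of order $m+2$, with condition number at most $\kappa$, and a point $x_0\ne x^*$, for which the L-BFGS method with rule (1.3) satisfies*

$$f_k\ge\tfrac34(1-K/\kappa)^kf_0,\qquad 0\le k\le\bar k.\tag{6.1}$$

*The first $\max(1,m-1)$ steps have $t_k=1$ and $|t_k/t_k^*-1|\le\delta_0$. All further steps with $k\le\bar k$ are exact.*

**Proof.** Take the family from Theorem 5.1. Let $M$ be its separated limit vector, and let $\delta,\Omega$ be given by Lemma 4.1. The quantity

$$|\omega_l|\frac{\sqrt h}{\eta}=\frac{|a^Te_l|}{\eta\sqrt{e_l^TCe_l}}$$

has a positive limit $\bar\omega$. Hence there is $\zeta>0$ such that the following hold whenever $\eta\le\zeta$ and $h/\eta^2\le\zeta$:

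- Assertion (a) of Theorem 5.1 and the first inequality in (4.2) are satisfied.
- The displayed quantity lies in $[\bar\omega/2,2\bar\omega]$.
- The eigenvalues of $C$ on $a^\perp$ lie in a fixed interval $[\underline c,\overline c]\subset(0,\infty)$.

Fix $\Lambda\ge\max(\zeta^{-1/2},2\Omega/\bar\omega)$ and set

$$h=1/(\underline c\kappa),\qquad \eta=\Lambda\sqrt h.$$

For large $\kappa$, the condition number of $G$ is at most $\kappa$, and (4.2) holds with $\Omega'=2\bar\omega\Lambda$. For $k\le l$, we have $f_k\ge f_l\ge\frac34f_0$. For $k\ge l$, Lemma 4.1 gives (6.1) and the exactness of the steps, after renaming the constants. □

Together with Theorem 2.1, this determines the order of the worst case.

**Corollary 6.1.** *Fix $m,\varepsilon_1,\varepsilon_2$ and $N\ge m+2$. Consider the L-BFGS method with rule (1.3) on strictly convex quadratic functions with condition number at most $\kappa$, where $\kappa$ is large. The worst-case number of iterations needed for $f_k\le f_0/2$ is $\Theta(\kappa)$. If $m$ is even, the worst-case number needed for $f_k\le\varepsilon f_0$ is $\Theta(\kappa\log(1/\varepsilon))$, uniformly for $e^{-\sqrt\kappa}\le\varepsilon\le1/2$. The same orders hold for the worst case over all stepsizes satisfying (1.1).*

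**Proof.** Adding variables with zero initial error does not change the iteration, so Theorem 6.1 applies in every dimension $N\ge m+2$. By (6.1), at least

$$\min\Big\{\bar k,\ \frac{\kappa}{2K}\log\frac3{4\varepsilon}\Big\}$$

iterations are needed when $\kappa\ge2K$. For $\varepsilon\le1/2$, we have $\log(3/(4\varepsilon))\ge\frac12\log(1/\varepsilon)$. For even $m$ and $\varepsilon\ge e^{-\sqrt\kappa}$, we also have $\bar k\ge c\kappa\log(1/\varepsilon)$. The upper bounds follow from Theorem 2.1. □

On the problems of Theorem 6.1, the corrected method with unit stepsizes terminates within $m+3$ iterations by Theorem 3.1, independently of $\kappa$. The dimension $m+2$ is the smallest in which a long sequence of exact steps can occur. Indeed, by Lemma 2.1 and its proof, $m+1$ consecutive exact steps are orthogonal to each other and to the resulting error, which must then vanish if $N\le m+1$.

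The constants in Theorem 6.1 come from continuity arguments, and we have not estimated their dependence on $m$. The examples use the exact fallback in (1.3). They do not settle the complexity of the uncorrected method with unit stepsizes throughout, or with a particular safeguarded interpolation routine. Theorem 3.1 concerns correction (1.4) without the additional safeguards of Algorithm 4.1 in [12].
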